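# ON PACKINGS AND LEARNING WITH AMBIGUOUS LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how prediction width trades against sample size when each training example carries a bag of at most $\ell$ labels, one of them correct, and the learner may predict $L\ge\ell$ labels. For fixed $\ell$, deletion dimension $D$ and error $\epsilon$, the known upper and lower bounds have leading terms $D\epsilon^{-\ell}/\log L$ and $D\epsilon^{-\ell}/L^{\ell}$. We improve both polynomially in $L$.

Up to logarithmic factors and constant changes of parameters, the worst-case cost of ambiguity is $L$ times a packing number: the largest number of $L$-subsets of a set of size $1/\epsilon$ that cover no $\ell$-subset more than $D$ times. In a wide range of parameters we obtain the exact order $D/(L^{\ell-1}\epsilon^\ell)+\log(1/\delta)/\epsilon$ at failure probability $\delta$, with no logarithmic loss.

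Finally, for every fixed $D$, the sample complexity falls by a polynomial factor as $L$ passes through a constant-factor window around $\epsilon^{-D/(D+1)}$. Beyond that window it is nearly linear in $1/\epsilon$.

## 1 INTRODUCTION

How many ambiguously labeled examples does a longer prediction list save? Suppose that every training input is shown with at most $\ell$ candidate labels, including the true one, and that a prediction succeeds when its $L$ labels include the true one. Anonymous (2026) introduced the deletion dimension for this problem. Write $m^*$ for the worst-case sample complexity at deletion dimension at most $D$. At fixed $\ell$ and fixed high confidence, that paper proves

$$\frac{D}{L^\ell\epsilon^\ell}+\frac D\epsilon\ \lesssim\ m^*\ \lesssim\ \left(\frac{D\epsilon^{-\ell}}{\log(1+L/\ell)}+\frac D\epsilon\right)\log^2\frac{eD}{\epsilon},$$

where the first lower term requires $L\lesssim\epsilon^{-1/2}$. These bounds identify the accuracy exponent at constant width. They leave open whether a growing width saves a logarithmic or a polynomial factor.

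### 1.1 MAIN RESULTS

Let $P(K,k)$ be the largest number of $k$-subsets of $[K]$, with repetitions allowed, such that every $\ell$-subset lies in at most $D$ of them. Theorems 3.1 and 5.1 show that this number governs the problem. Apart from rounding,

$$L\,P\!\left(\frac1{32\epsilon},4L\right)+\frac{D+\log(1/\delta)}\epsilon\ \lesssim\ m^*\ \lesssim\ \left[L\,P\!\left(\frac A\epsilon,\max\Big\{\ell,\frac LA\Big\}\right)+\frac D\epsilon\right]\log^2\frac1\epsilon+\frac{\log(1/\delta)}\epsilon .$$

This holds for every $D\ge1$ and $L\ge\ell$. The constant $A$ and the implied constants depend only on $\ell$.

Theorem 3.2 gives an explicit upper bound. Its leading term is $D/(L^{\ell-1}\epsilon^\ell)$ times the $\lceil L/A\rceil$-fold iterated logarithm of $1/\epsilon$. Suppose that $D\ge\log L$ or $\epsilon L^2\le2^{-11}$. Then this bound is optimal up to logarithms, and Corollary 6.2 gives

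$$m^*\asymp\frac{D}{L^{\ell-1}\epsilon^\ell}+\frac{\log(1/\delta)}{\epsilon}\qquad\text{whenever}\quad A\log^*\frac1\epsilon\le L\le\frac1{\epsilon\log^2(1/\epsilon)}.$$

This formula does not extend to all widths when $D$ is fixed. Corollary 6.3 locates a threshold at $L\asymp\epsilon^{-D/(D+1)}$. Below it, at least order $\epsilon^{-1-1/(D+1)}$ examples are necessary. Above it, $\widetilde O(D/\epsilon)$ examples suffice, a rate previously known only at width of order $1/\epsilon$. For $D=1$, the accuracy exponent jumps from $(\ell+1)/2$ to $1$ at $L\asymp\epsilon^{-1/2}$.

All our results concern bags that contain the true label. We do not optimize the dependence on $\ell$, and the learners need not be efficient. For some small $D$ and $\ell\ge3$ we cannot evaluate the packing number; Remark 6.4 relates this case to the Zarankiewicz problem.

### 1.2 RELATED WORK

The closest work is Anonymous (2026). We use its model, its dimension, and its idea of decoding menus from a seed of bags. Our lower bound modifies its colour classes, and Appendix B reuses its argument for shattered blocks. That paper also treats bags that may omit the target, and classes assumed only to have finite list dimension. We do not improve those results.

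Liping Liu and Thomas Dietterich (Liu & Dietterich, 2014) study identification of a single label from bags. Steve Hanneke, Farnam Mansouri, Alireza Pour, Amirreza Shaeiri, and Kun Wang (Hanneke et al., 2026a) find the exponent $\ell$ in a different model, with up to $\ell$ correct answers and single-label predictions. Moses Charikar and Chirag Pabbaraju (Charikar & Pabbaraju, 2023) identify the dimension for list learning from exact labels. We use the sharp leave-one-out bound of Pabbaraju (2026), which builds on work of Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri (Hanneke et al., 2026b). Our passage to high probability follows Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy (Aden-Ali et al., 2023).

**Containers and shattered sets.** We count shattered sets by the container method, which goes back to Daniel Kleitman and Kenneth Winston (Kleitman & Winston, 1982). The container step in Lemma 4.2 is a variant of the hard-core construction of Marcelo Campos and Wojciech Samotij (Campos & Samotij, 2024, Theorem B). Our contribution is to connect this count to prediction from bags (Lemma 4.1) and to packings (Lemmas 4.3 and 4.4).

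Section 2 fixes notation. Section 3 states the upper bounds and sets up the learner, and Section 4 proves them. Sections 5 and 6 give the lower bound and the explicit rates. The appendices contain the standard reductions, the case of narrow lists, and the packing estimates.

## 2 THE MODEL AND PACKING NUMBERS

Let $X$ and $Y$ be countable and let $H\subseteq Y^X$. For an unknown $h\in H$, the learner receives iid pairs $(x,B)$ from an arbitrary law with $h(x)\in B$ and $|B|\le\ell$ almost surely. It returns a function $M$ assigning at most $L$ labels to each input, whose risk is $\Pr\{h(x)\notin M(x)\}$. Let $m_H^{(\ell,L)}(\epsilon,\delta)$ be the least sample size that guarantees risk at most $\epsilon$ with probability at least $1-\delta$.

An *$s$-list witness* on a finite input set is a finite nonempty family of traces of $H$ in which every trace has, at every coordinate, at least $s$ neighbours differing from it only there. The *deletion dimension* $\Delta_\ell(H)$ is the supremum of the sizes of input sets carrying a $1$-list witness and references $f_1,\dots,f_{\ell-1}\in H$ with the following property. At each input of the set, the reference values are distinct and no trace of the witness uses any of them. Put

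$$m^*=\sup\{m_H^{(\ell,L)}(\epsilon,\delta):\Delta_\ell(H)\le D\}.$$

For integers $K\ge1$ and $k\ge\ell$, a *packing* is a sequence of $k$-subsets of $[K]$, called blocks, such that each $\ell$-subset is contained in at most $D$ blocks. Its maximum length is $P(K,k)$. In particular, $P(K,\ell)=D\binom K\ell$, and $P(K,k)=0$ exactly when $K<k$.

Throughout, $2\le\ell\le L$ and $D\ge1$ are integers, $0<\epsilon\le1/64$, and $0<\delta\le1/100$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $\ell$. Logarithms are natural. For $x\ge1$, set $\log^{(0)}x=x$ and $\log^{(r+1)}x=\max\{1,\log(\log^{(r)}x)\}$. Let $\log^*x$ be the least $r$ with $\log^{(r)}x=1$.

A set family $\mathcal G$ *shatters* $T$ if every subset of $T$ equals $G\cap T$ for some $G\in\mathcal G$. For a finite set $U$, let $U_\sigma$ be the random subset retaining each element independently with probability $\sigma$.

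## 3 LEARNING AT EVERY PREDICTION WIDTH

There is a constant $A$, depending only on $\ell$, for which the following two bounds hold.

**Theorem 3.1** (Packing upper bound). *With $K=\lceil A/\epsilon\rceil$ and $k=\max\{\ell,\lfloor L/A\rfloor\}$,*

$$m^*\lesssim\left[L\,P(K,k)+\frac D\epsilon\right]\log^2\frac1\epsilon+\frac{\log(1/\delta)}\epsilon. \tag{1}$$

**Theorem 3.2** (Explicit upper bound). *With $r=\lceil L/A\rceil$,*

$$m^*\lesssim\frac{D\log^{(r)}(1/\epsilon)}{L^{\ell-1}\epsilon^\ell}+\frac{D\log^2(1/\epsilon)+\log(1/\delta)}\epsilon. \tag{2}$$

### 3.1 THE CONSTRUCTION FROM A FINITE PRIOR

Fix $H$ with $\Delta_\ell(H)\le D$. For inputs $x_1,\dots,x_n$, possibly repeated, a *state* is a pair $(w,B)$. Here $w=(h(x_i))_{i\le n}$ for some $h\in H$, and $B=(B_i)_{i\le n}$ satisfies $w_i\in B_i$ and $|B_i|\le\ell$. The *width-$b$ Bayes loss* of a finitely supported prior on states is

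$$\min\sum_{i=1}^n\Pr\{w_i\notin M_i(B_{-i})\}.$$

The minimum is over rules $M_i$ that return at most $b$ labels from the bags other than $B_i$. Let $E_b(n)$ be its supremum over input tuples and priors. From now on,

$$b=\max\{\ell,\lfloor L/2\rfloor\},\qquad\alpha=\frac{\epsilon}{8(\ell+1)}.$$

**Lemma 3.3.** *If $n_0\ge\alpha^{-1}\log(1/\delta)$ is an integer and $E_b(n)\le\alpha n$ for all $n>n_0$, then $m_H^{(\ell,L)}(\epsilon,\delta)\le2n_0$.*

The proof is in Appendix A.2. We may therefore fix a tuple and a prior. Let $W$ be the finite set of vectors $w$ in its support, and discard unused labels so that $Y$ is finite.

We say that $I\subseteq[n]$ *carries a cube* if $W|_I\supseteq\prod_{i\in I}\Pi_i$ for some two-element sets $\Pi_i$. Such positions have distinct inputs, so the definition of deletion dimension gives

$$|I|\le D\quad\text{if some }f_1,\dots,f_{\ell-1}\in W\text{ have distinct values outside }\Pi_i\text{ at every }i\in I. \tag{3}$$

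Identify $w$ with its graph in $[n]\times Y$. The *width* of a subset of $[n]\times Y$ is its largest number of pairs at one position. A vector $w$ *fits* such a subset $V$ if $(i,w_i)\in V$ at every position where $V$ has a pair. A *box* is a subset of width at most $2\ell$ that some member of $W$ fits. For a box $V$, put

$$\mathcal G_V=\{w\cap V:w\in W\text{ fits }V\},\qquad\mathcal T_V=\{T:\mathcal G_V\text{ shatters }T\}.$$

The family $\mathcal T_V$ is closed under taking subsets, and each of its members lies in the graph of some $w\in W$.

Draw a uniformly random *seed* $S\subseteq[n]$, independently of the state. The seed bags nearly determine a box around the target. Below, $\mathsf H$ denotes Shannon entropy.

**Lemma 3.4.** *There is a random box $\mathbf V$, with no pairs at positions in $S$, such that $w$ always fits $\mathbf V$ and*

$$\mathbb E\,|\{i\notin S:\mathbf V\text{ has no pair at }i\}|+\mathsf H(\mathbf V\mid S,B_S)\lesssim D\log^2(e+n/D).$$

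Appendix A.3 constructs $\mathbf V$. It depends on the hidden vector $w$ and is used only in the analysis.

**Lemma 3.5.** *Suppose a rule predicts at most $b$ labels at each $i\notin S$ from $(S,B_S,B_{<i})$. Let $N$ count the pairs of $w\cap\mathbf V$ that it misses. If $Z\ge1$ and*

$$\mathbb E\big[\mathbf 1\{\mathbf V=V\}(1+1/\ell)^N\mid S,B_S\big]\le Z\quad\text{for every box }V,$$

*then the width-$b$ Bayes loss is $\lesssim D\log^2(e+n/D)+\log Z$.*

*Proof.* Condition on $(S,B_S)$, and let $\rho$ be the conditional law of $\mathbf V$. Multiplying the hypothesis by $\rho(V)$ and summing gives $\mathbb E[\rho(\mathbf V)(1+1/\ell)^N]\le Z$. Apply Jensen's inequality and remove the conditioning to obtain

$$\log(1+1/\ell)\,\mathbb EN\le\mathsf H(\mathbf V\mid S,B_S)+\log Z.$$

Lemma 3.4 bounds both this entropy and the remaining misses outside $S$. Given $i\notin S$, the rule at $i$ uses only $B_{-i}$ and independent randomness. The Bayes loss is therefore at most twice the expected number of misses outside $S$. □

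Our main rule combines two lists. The first is a set $M\subseteq[n]\times Y$ chosen before any bag is seen. The second contains, at position $i$, every label with

$$\Pr\{y\in B_i\mid S,B_S,B_{<i}\}>p/2, \tag{4}$$

where $p$ will be of order $1/L$. At most $2\ell/p$ labels satisfy (4). We bound the misses by a weighted count of the shattered sets that avoid $M$. We then show that this count can be large for every $M$ only if a large packing exists.

## 4 PROOF OF THE UPPER BOUNDS

The quoted results (F1)–(F4) are stated in Appendix A.1.

### 4.1 LIGHT LABELS AND SHATTERED SETS

**Lemma 4.1.** *Let $B_1,\dots,B_n$ be arbitrarily dependent random subsets of $Y$, and let $0<p\le1$. Call $(i,y)$ light if $\Pr\{y\in B_i\mid B_{<i}\}\le p/2$. Let $\mathcal G$ be a nonempty family of subsets of $[n]\times Y$ of width at most one. If $y\in B_i$ for all $(i,y)\in G$, let $\omega(G)$ be $2$ raised to the number of light pairs in $G$. Otherwise let $\omega(G)=0$. Then*

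$$\mathbb E\max_{G\in\mathcal G}\omega(G)\le\sum_{T\text{ shattered by }\mathcal G}p^{|T|}.$$

*Proof.* Draw $U=([n]\times Y)_p$ independently of the bags, and let $U_{>i}$ be its part at positions after $i$. Define $\omega_i(G)$ in the same way as $\omega(G)$, using only positions up to $i$. Put

$$\Psi_i=\sum_{\tau\subseteq U_{>i}}\max\{\omega_i(G):G\in\mathcal G,\ G\cap U_{>i}=\tau\},$$

where an empty maximum is zero. Then $\Psi_n=\max_G\omega(G)$, while $\Psi_0$ counts the traces of $\mathcal G$ on $U$. By (F2), $\mathbb E\Psi_0$ is at most the claimed sum. It remains to prove $\mathbb E\Psi_i\le\mathbb E\Psi_{i-1}$.

Condition on $B_{<i}$ and $U_{>i}$, and fix $\tau$. For $y\in Y\cup\{\perp\}$, let $m_y$ be the maximum of $\omega_{i-1}(G)$ over sets with trace $\tau$ and label $y$ at $i$. Here $\perp$ means that $G$ has no pair at $i$. Put $\bar m=\max_ym_y$. These sets contribute

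$$\sum_{y:(i,y)\in U}m_y+\max\{m_y:y=\perp\text{ or }(i,y)\notin U\}$$

to $\Psi_{i-1}$. The last maximum is always at least $m_\perp$, and it equals $\bar m$ with probability at least $1-p$. The expected contribution is thus at least

$$(1-p)\bar m+p\sum_{y\in Y\cup\{\perp\}}m_y. \tag{5}$$

Let $m'$ be the largest $m_y$ among $\perp$ and the labels that are not light at $i$. The contribution of $\tau$ to $\Psi_i$ is at most $m'+2\sum_{y\text{ light}}\mathbf 1\{y\in B_i\}m_y$. Its expectation is at most

$$(1-p)m'+p\Big(m'+\sum_{y\text{ light}}m_y\Big),$$

which is at most (5). Summing over $\tau$ completes the proof. □

### 4.2 COUNTING THROUGH RICH SETS

For a box $V$ and $U\subseteq V$, let $\operatorname{rk}(U)$ be the largest size of a member of $\mathcal T_V$ contained in $U$. For $0<\sigma\le1$, call $C\subseteq V$ *$\sigma$-rich* in $V$ if

$$\mathbb E\operatorname{rk}(C'_\sigma)\ge\sigma|C'|/2\qquad\text{for every }C'\subseteq C.$$

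Subsets of a rich set are rich. A $\sigma$-rich set is also $\sigma'$-rich for $\sigma'\le\sigma$, as one sees by retaining each sampled element with probability $\sigma'/\sigma$. Define

$$t_M(\sigma)=\max\{\sigma|C\setminus M|:C\text{ is }\sigma\text{-rich in some box}\}.$$

This quantity does not increase when $M$ grows, and $t_M(\sigma)\le2\ell\sigma n$.

**Lemma 4.2.** *For $0<p\le1/2$, every box $V$, and every $M$,*

$$\log\sum_{T\in\mathcal T_V,\ T\cap M=\varnothing}p^{|T|}\le3\sum_{j\ge0}(j+1)\,t_M(2^{-j}p).$$

*Proof.* We begin with one container step. Fix $U\subseteq V$ and $\sigma\le1/2$. For $F\subseteq U$, put $\phi(F)=\Pr\{F\cup U_\sigma\in\mathcal T_V\}$. If $F\in\mathcal T_V$, then $\phi(F)\ge(1-\sigma)^{|U|}\ge4^{-\sigma|U|}$, and we define

$$C(F)=\{v\in U:\phi(F\cup\{v\})\ge\phi(F)/2\}.$$

This set is $\sigma$-rich. Indeed, the event $\mathcal E=\{F\cup U_\sigma\in\mathcal T_V\}$ is decreasing, and each $v\in C(F)$ satisfies

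$$\Pr\{v\in U_\sigma\mid\mathcal E\}=\sigma\phi(F\cup\{v\})/\phi(F)\ge\sigma/2.$$

For $C'\subseteq C(F)$, inequality (F4) gives

$$\mathbb E\operatorname{rk}(C'\cap U_\sigma)\ge\mathbb E[\operatorname{rk}(C'\cap U_\sigma)\mid\mathcal E]=\mathbb E[|C'\cap U_\sigma|\mid\mathcal E]\ge\sigma|C'|/2.$$

Given $T\in\mathcal T_V$ inside $U$, choose an inclusion-maximal $F\subseteq T$ with $\phi(F)\le2^{-|F|}$. The empty set satisfies this inequality, so $F$ exists. The lower bound on $\phi$ gives $|F|\le2\sigma|U|$. By maximality, each $v\in T\setminus F$ has $\phi(F\cup\{v\})>2^{-|F|-1}\ge\phi(F)/2$. Hence $T\setminus F\subseteq C(F)$.

Now write $Z(U)=\sum_{T\in\mathcal T_V,\,T\subseteq U}p^{|T|}$ and $\sigma_j=2^{-j}p$. Let $z_j$ be the maximum of $Z(C)$ over $\sigma_j$-rich sets $C\subseteq V\setminus M$. Since $Z(C)\le(1+p)^{|C|}$, we have $\log z_0\le t_M(p)$.

If $U\subseteq V\setminus M$ is $\sigma_{j+1}$-rich, then $\sigma_j|U|\le2t_M(\sigma_{j+1})$. The container step at density $\sigma_j$ gives

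$$Z(U)\le z_j\sum_{F\subseteq U,\ |F|\le2\sigma_j|U|}(2^j\sigma_j)^{|F|}\le z_j\,4^{j\sigma_j|U|}e^{\sigma_j|U|}\le z_j\,e^{3(j+1)t_M(\sigma_{j+1})}.$$

Thus $\log z_{j+1}\le\log z_j+3(j+1)t_M(\sigma_{j+1})$.

Finally, let $U^*=\{v\in V\setminus M:\{v\}\in\mathcal T_V\}$. When $\sigma|U^*|\le1$, every $C'\subseteq U^*$ has $\mathbb E\operatorname{rk}(C'_\sigma)\ge1-e^{-\sigma|C'|}\ge\sigma|C'|/2$. So $Z(V\setminus M)=Z(U^*)\le z_j$ for all large $j$, and summing the increments proves the lemma. □

### 4.3 FROM RICH SETS TO PACKINGS

Put $\gamma=1/(7\log(2\ell))$. The next lemma preserves the exact value of $D$, which is needed for the threshold in Section 6.

**Lemma 4.3.** *Let $k\ge\ell$, and let $T_j\in\mathcal T_{V_j}$ for boxes $V_1,\dots,V_K$. There is a set $R\subseteq[n]\times Y$ of width at most $5k$ such that*

$$\gamma\sum_{j=1}^K|T_j|\le kP(K,k)+\sum_{j=1}^K|T_j\cap R|.$$

*Proof.* Put $t=|T_j|$. The vectors that fit $V_j$ have at least $2^t$ restrictions to the positions of $T_j$, with at most $2\ell$ labels at each position. If $d$ is the largest dimension of a cube among these restrictions, (F3) gives

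$$2^t\le\sum_{s\le d}\binom ts\binom{2\ell}2^s\le(2\ell)^{2d}(3/2)^t.$$

Hence $d\ge\gamma t$. Choose a set $I_j$ of at least $\gamma|T_j|$ positions of $T_j$ carrying a cube $\prod_{i\in I_j}\Pi_{j,i}$. Let $y_{j,i}$ be the label of $T_j$ at $i$.

Fix a position $i$, and consider the indices $j$ with $i\in I_j$. Call a set of them *separated* if $y_{j',i}\notin\Pi_{j,i}\cup\{y_{j,i}\}$ for all distinct $j,j'$ in the set. Remove disjoint separated $k$-sets until none remains. Let $R$ contain the pairs $(i,y_{j,i})$ of the remaining indices.

Fewer than $5k$ distinct labels remain. Otherwise, choose $5k$ remaining indices with distinct labels, and draw an arc from $j$ to $j'\ne j$ when $y_{j',i}\in\Pi_{j,i}$. Outdegrees are at most two, so every subgraph of the underlying graph has a vertex of degree at most four. The graph is therefore $5$-colourable, and its largest colour class contains a separated $k$-set. This is a contradiction.

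The removed sets, over all positions, form a packing. Suppose that distinct indices $j_0,\dots,j_{\ell-1}$ lie together in $D+1$ of them. Sets removed at one position are disjoint, so these come from $D+1$ distinct positions. For $a\ge1$, choose $f_a\in W$ whose graph contains $T_{j_a}$. At each of these positions, the values of $f_1,\dots,f_{\ell-1}$ are distinct and avoid $\Pi_{j_0,i}$. This contradicts (3).

Thus at most $kP(K,k)$ incidences $i\in I_j$ were removed. Every other incidence is counted by $\sum_j|T_j\cap R|$. □

The set $R$ depends on the chosen $T_j$. We next obtain one list that works for all rich sets at all densities.

**Lemma 4.4.** *Put $A_0=2\lceil320/\gamma^2\rceil$. For all integers $K\ge1$ and $k\ge\ell$, there is a set $M$ of width at most $A_0k$ such that*

$$t_M(\sigma)\lesssim\frac kK\big(P(K,k)+\sigma n\big)\qquad\text{for all }0<\sigma\le1. \tag{6}$$

*Proof.* Write $P=P(K,k)$. If $P=0$, then $K<k$, and (6) follows from $t_M(\sigma)\le2\ell\sigma n$. Otherwise put $\sigma_0=\min\{1,P/n\}$. For $\sigma>\sigma_0$, monotonicity of richness gives $t_M(\sigma)\le(\sigma/\sigma_0)t_M(\sigma_0)$. Moreover, a rich set is a union of $2\ell$ rich sets of width at most one. It therefore suffices to ensure

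$$\sigma|C\setminus M|\lesssim kP/K \tag{7}$$

for all triples $(V,C,\sigma)$ in which $\sigma\le\sigma_0$ and $C$ is $\sigma$-rich in $V$ with width at most one. For each $(V,C)$, only the largest such $\sigma$ matters, and it is attained by continuity. So we may restrict to finitely many triples.

**A list for a distribution.** Fix a distribution on these triples, and put

$$a(i,y)=\mathbb E\big[(\sigma/\sigma_0)\mathbf 1\{(i,y)\in C\}\big],\qquad s=A_0k/2.$$

At position $i$, let $M$ contain the $s$ labels with largest $a(i,y)$, or all labels if there are fewer. Let $\tau_i$ be the largest remaining value, or zero if none remains. Define

$$a'(i,y)=\min\{a(i,y),\tau_i\},\qquad r_i=\sum_ya'(i,y).$$

Then $a'(i,y)\le r_i/s$ and $\mathbb E[\sigma|C\setminus M|]\le\sigma_0\sum_ir_i$.

**Sampling on common positions.** Draw $I=[n]_{\sigma_0}$. Independently for each $j\in[K]$, perform the following steps.

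1. Draw a triple $(V,C,\sigma)$.
2. Form $C'$ by retaining each $(i,y)\in C$ independently with probability $a'(i,y)/a(i,y)$.
3. Form $U_j$ by retaining each pair of $C'$ whose position lies in $I$, independently with probability $\sigma/\sigma_0$.
4. Let $T_j$ be a largest member of $\mathcal T_V$ inside $U_j$.

Given the triple and $C'$, the set $U_j$ has the law of $C'_\sigma$, because $C'$ has width at most one. Richness gives

$$\mathbb E|T_j|\ge\tfrac12\mathbb E[\sigma|C'|]=\tfrac12\sigma_0\sum_ir_i. \tag{8}$$

Given $I$ and $i\in I$, the number $N_{i,y}$ of sets $U_j$ containing $(i,y)$ is binomial with parameters $K$ and $a'(i,y)$. Hence $\mathbb E[\sum_yN_{i,y}^2\mid I]\le Kr_i+K^2r_i^2/s$. Let $R$ be the random set supplied by Lemma 4.3. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\Big[\sum_{y:(i,y)\in R}N_{i,y}\ \Big|\ I\Big]\le\sqrt{5kKr_i}+Kr_i\sqrt{5k/s}\le\frac{10k}\gamma+\frac{\gamma Kr_i}4.$$

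The last step uses the arithmetic–geometric mean inequality and $s\ge320k/\gamma^2$. Taking expectations in Lemma 4.3 and using (8) yields

$$\frac\gamma2K\sigma_0\sum_ir_i\le kP+\frac{10k\sigma_0n}\gamma+\frac\gamma4K\sigma_0\sum_ir_i.$$

Since $\sigma_0n\le P$, we conclude that $\mathbb E[\sigma|C\setminus M|]\le44kP/(\gamma^2K)$.

**One list for all triples.** By the finite minimax theorem, some random set of width at most $s$ satisfies this last bound in expectation for every triple. Keep the pairs that it contains with probability at least $1/2$. This at most doubles both the width and the bound, which proves (7). □

### 4.4 THE SAMPLE COUNT

We will take $A\ge18A_0\ell$. For $L\le A$, Proposition B.1 gives

$$m^*\lesssim D\epsilon^{-\ell}\log(1/\epsilon)+\epsilon^{-1}\log(1/\delta).$$

In this range $r=1$, $k=\ell$ and $P(K,\ell)\ge D\epsilon^{-\ell}$, so both theorems follow.

Assume now that $L>A$, and put $p=4\ell/b$. Then $b\ge L/3$, $p\le1/2$ and $p\lesssim1/L$. If $M$ has width at most $L/6$, the rule combining $M$ with (4) predicts at most $b$ labels.

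Apply Lemma 4.1, conditionally on $(S,B_S)$, to the family $\{G\setminus M:G\in\mathcal G_V\}$. Its shattered sets are the members of $\mathcal T_V$ that avoid $M$. On the event $\mathbf V=V$, its member $(w\cap V)\setminus M$ has weight $2^N$. Lemmas 3.5 and 4.2 therefore give

$$\text{Bayes loss}\ \lesssim\ D\log^2(e+n/D)+\sum_{j\ge0}(j+1)\,t_M(2^{-j}p). \tag{9}$$

The implied constants in (9)–(11) do not depend on $A$.

*Proof of Theorem 3.1.* Take $M$ from Lemma 4.4, with the theorem's $K$ and $k$. Its width is at most $A_0k\le L/6$. Put $u=D+kP(K,k)/K$. Combining (6) with the trivial bound gives

$$t_M(\sigma)\lesssim\min\{\sigma n,u\}+k\sigma n/K.$$

We substitute this in (9), use $pk\lesssim1$, and split the sum where $2^{-j}n$ falls below $u$. The result is

$$E_b(n)\lesssim\frac{\epsilon n}A+u\log^2(e+n/u)+D\log^2(e+n/D). \tag{10}$$

For sufficiently large $A$, the first term contributes at most $\alpha n/2$. The other two contribute at most $\alpha n/2$ once $n$ exceeds a suitable constant times $u\epsilon^{-1}\log^2(1/\epsilon)$. Since $u/\epsilon\le D/\epsilon+LP(K,k)$, Lemma 3.3 proves (1). □

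*Proof of Theorem 3.2.* We use different lists for different ranges of $j$. Put

$$\kappa=\max\{1,A/(L\epsilon)\}\le1/\epsilon,\qquad u_a=\log^{(a)}\kappa.$$

Let $K_a=\lceil\kappa/u_a^3\rceil$ for $1\le a\le r$, and let $K_{r+1}=\lceil\kappa\rceil$. Apply Lemma 4.4 to each $K_a$ with $k=\ell$, and let $M$ be the union of the resulting sets. Since $r+1\le3L/A$, its width is at most $L/6$. For every $1\le a\le r+1$,

$$t_M(\sigma)\lesssim DK_a^{\ell-1}+\sigma n/K_a.$$

For $a=0$, set $K_0=1$. The trivial bound then gives the same inequality without its first term.

Assign $j$ to the least $a\in\{0,\dots,r\}$ with $u_a^3\le2^{j/2}$, or to $r+1$ if there is none. In every case $K_a\ge2^{-j/2}\kappa$. The second terms thus contribute to (9) at most a constant times

$$\sum_j(j+1)2^{-j/2}\,pn/\kappa\lesssim\epsilon n/A.$$

If $j$ is assigned to $a\ge1$, then $2^{j/2}<u_{a-1}^3$, so $j\le9u_a$. The first terms assigned to $a$ therefore total $\lesssim DK_a^{\ell-1}u_a^2$.

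For $1\le a\le r$ we have $u_a^3\lesssim\kappa$, so this total is $\lesssim D\kappa^{\ell-1}/u_a$. Such an $a$ is used only if $u_a<u_{a-1}$. At most one of these indices has $u_a=1$, and the others satisfy $u_{a-1}=e^{u_a}\ge2u_a$. The sum of $1/u_a$ over them is at most $3$.

For $a=r+1$, the total is $\lesssim D\kappa^{\ell-1}u_{r+1}^2\lesssim D\kappa^{\ell-1}u_r$. Altogether,

$$E_b(n)\lesssim\frac{\epsilon n}A+D\kappa^{\ell-1}\log^{(r)}\kappa+D\log^2(e+n/D). \tag{11}$$

For sufficiently large $A$, this gives $E_b(n)\le\alpha n$ once $n$ exceeds a constant times

$$\frac D\epsilon\big(\kappa^{\ell-1}\log^{(r)}\kappa+\log^2(1/\epsilon)\big).$$

Substituting the value of $\kappa$ and applying Lemma 3.3 proves (2). □

## 5 THE STATISTICAL COST OF A PACKING

The lower bound of Anonymous (2026) has one input for each block of a design and allows arbitrary supports within a colour. We use $k$ inputs for each block and place the packing condition on the supports. This gains a factor of order $L$ without increasing the dimension.

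**Theorem 5.1** (Packing lower bound). *For every $\ell$ and $D$, there is one countable class $H$ with $\Delta_\ell(H)\le D$ such that, for all $L,\epsilon,\delta$ in the ranges of Section 2,*

$$m_H^{(\ell,L)}(\epsilon,\delta)\ge L\,P\big(\lfloor1/(32\epsilon)\rfloor,4L\big).$$

*Bags of size two suffice for this bound. Moreover,*

$$m^*\gtrsim L\,P\big(\lfloor1/(32\epsilon)\rfloor,4L\big)+\frac{D+\log(1/\delta)}\epsilon. \tag{12}$$

### 5.1 THE FIXED CLASS

The labels are zero and the positive integers, which we call colours. An input is a pair $(\Gamma,t)$, where $\Gamma$ is a finite set of colours and $t\in\mathbb N$ is a tag. A hypothesis takes one colour $j$ on a finite support and is zero elsewhere. We require that $j\in\Gamma$ for every $(\Gamma,t)$ in the support. We also require that each $\ell$-set of colours is contained in $\Gamma$ for at most $D$ inputs $(\Gamma,t)$ of the support.

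We bound the deletion dimension as in Lemma C.1 of Anonymous (2026). Consider references and a witness on an input set $E$ with $|E|\ge2$. Some trace has a colour $j$ at some coordinate. Keep that coordinate fixed and pass to a neighbour at each zero coordinate in turn. Every new value must be $j$, so the witness contains the constant trace $j$. Each neighbour of this trace has a zero at the changed coordinate.

The references thus avoid both $0$ and $j$ throughout $E$, and they use $\ell-1$ distinct colours. These colours and $j$ belong to $\Gamma$ for every $(\Gamma,t)\in E$. Since $E$ lies in the support of a hypothesis, $|E|\le D$.

### 5.2 THE OBSERVATION EXPERIMENT

*Proof of Theorem 5.1.* Put $K=\lfloor1/(32\epsilon)\rfloor$ and $k=4L$, and assume $P=P(K,k)>0$. For each block $\Gamma$ of a maximum packing, create $k$ inputs $(\Gamma,t)$ with previously unused tags. Use the uniform law on these $n=kP$ inputs.

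Independently for each block, choose a uniform bijection $c$ from its inputs to its colours. The bag at $x$ is $\{0,c(x)\}$. For $j\in[K]$, let $h_j$ equal $j$ where $c(x)=j$, and zero elsewhere. Its support has one input from each of the $d_j$ blocks containing $j$. Hence $h_j\in H$, and every bag contains its value.

Choose the target index $J$ independently of $c$, with $\Pr\{J=j\}=d_j/n$. The observations are independent of $J$. Suppose that a learner uses $m\le LP=n/4$ examples and returns $M$. Let $F$ be the fraction of the support of $h_J$ on which $M$ omits $J$. Averaging over $J$ gives

$$\mathbb EF=\frac1n\,\mathbb E\,|\{x:c(x)\notin M(x)\}|.$$

Condition on the sample and the learner's randomness. In a block with $u$ unseen inputs, the colour of each is uniform among the $u$ unseen colours. At least $u-L$ of them are therefore missed in expectation. Summing over blocks gives $\mathbb EF\ge(n-m-LP)/n\ge1/2$. Since $F\le1$, it follows that $\Pr\{F>1/4\}\ge1/3$.

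Also $\Pr\{d_J<n/(8K)\}\le1/8$. With probability at least $5/24$, the risk is therefore at least

$$Fd_J/n>1/(32K)\ge\epsilon.$$

Some fixed pair $(c,J)$ has at least this failure probability, which exceeds $\delta$. This proves the first assertion.

For the last term of (12), Anonymous (2026, Theorem 5.1) gives a class of deletion dimension $D$ that needs at least $\max\{D/(32\epsilon),\log(1/\delta)/(8\epsilon)\}$ examples for all $L\ge\ell$, $\epsilon\le1/8$ and $\delta\le1/100$. □

## 6 EXPLICIT RATES AND THE WIDTH THRESHOLD

The following estimates come from standard counting and constructions. Appendix C proves them.

**Lemma 6.1.** *Let $k\ge\ell$.*

- *(a) If $k\ge2\ell K^{D/(D+1)}$, then $P(K,k)\le2DK/k$.*
- *(b) If $K\ge2k^2$, then $P(K,k)\ge D(K/(2k))^\ell$.*
- *(c) If $K\ge2k^{1+1/D}$, then $P(K,k)\ge(K/(2k))^2$.*
- *(d) If $K\ge k$, then $P(K,k)\ge\frac D{8e}(K/k)^\ell k^{-\ell/D}$.*

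**Corollary 6.2** (Matching rates). *If $D\ge\log L$ or $\epsilon L^2\le2^{-11}$, then*

$$m^*\gtrsim\frac D{L^{\ell-1}\epsilon^\ell}+\frac{D+\log(1/\delta)}\epsilon.$$

*This is tight within a factor $O_\ell(\log^2(1/\epsilon))$. It is tight within a constant factor when also $A\log^*(1/\epsilon)\le L\le1/(\epsilon\log^2(1/\epsilon))$.*

*Proof.* In (12), we have $K=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$ and $k=4L$. If $K<k$, the first claimed term is $\lesssim D/\epsilon$. Otherwise use Lemma 6.1(b) when $\epsilon L^2\le2^{-11}$. When $D\ge\log L$, use part (d) and $k^{1/D}\le4e$.

The upper bounds follow from (2). In the last stated range, $\log^{(r)}(1/\epsilon)=1$ and $(L\epsilon)^{-(\ell-1)}\ge\log^2(1/\epsilon)$. □

**Corollary 6.3** (Width threshold). *Put $L_*=\epsilon^{-D/(D+1)}$. If $L\ge8A^2\ell L_*$, then*

$$m^*\lesssim\frac{D\log^2(1/\epsilon)+\log(1/\delta)}\epsilon.$$

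*If $L\le2^{-11}L_*$, then*

$$m^*\gtrsim\frac1{L\epsilon^2}\ge\epsilon^{-1-1/(D+1)}.$$

*In this second range, if $\ell=2$ or $D=1$, then (2) is tight within a factor $O_\ell(\log^2(1/\epsilon))$.*

*Proof.* The parameters of Theorem 3.1 satisfy $k\ge L/(2A)$ and $K\le2A/\epsilon$. In the first range, Lemma 6.1(a) therefore gives $LP(K,k)\lesssim D/\epsilon$.

In the second range, $2(4L)^{1+1/D}\le1/(64\epsilon)$, so part (c) applies in (12). For the final assertion, Corollary 6.2 covers both $D=1$ and $D\ge\log L$. In the remaining case $\ell=2$ and $D<\log L\le\log(1/\epsilon)$, so $1/(L\epsilon^2)\ge D/(L\epsilon^2\log(1/\epsilon))$. Together with (12), this matches (2) as claimed. □

**Remark 6.4.** Replacing the packing number by a closed formula in all cases meets a classical obstacle. Take $D=\ell-1$, fixed $\delta$, and $L=\epsilon^{-1+1/\ell+o(1)}$. The right side of (2) is then $\epsilon^{-2+1/\ell+o(1)}$. If this exponent is attained, Theorem 3.1 forces packings on $K\asymp1/\epsilon$ points with $K^{1-o(1)}$ blocks of size $K^{1-1/\ell-o(1)}$. Keeping at most $K$ blocks gives an incidence graph with at most $2K$ vertices and $K^{2-1/\ell-o(1)}$ edges. It has no complete bipartite subgraph with $\ell$ vertices on each side. Such graphs would attain the exponent of Kővári et al. (1954), which to our knowledge remains open for $\ell\ge4$.

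## AI-USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## A QUOTED FACTS AND LEARNING REDUCTIONS

### A.1 QUOTED FACTS

**(F1)** (Pabbaraju, 2026, Theorem 1 and the resulting one-inclusion predictor.) Suppose a finite class $W\subseteq Y^I$ has no $\ell$-list witness on more than $D$ coordinates. Then there are lists $\mu_i(w_{I\setminus\{i\}})$ of at most $\ell$ labels such that each $w\in W$ has $w_i\notin\mu_i(w_{I\setminus\{i\}})$ for at most $D$ indices $i$.

**(F2)** (Pajor, 1985.) A family of subsets of a finite set shatters at least as many sets as it has members.

**(F3)** (Natarajan, 1989; Haussler & Long, 1995.) Consider a class on $t$ coordinates with at most $q$ labels at each. If no $d+1$ coordinates carry a cube, the class has at most $\sum_{s\le d}\binom ts\binom q2^s$ members.

**(F4)** (Harris, 1960.) If $f$ is an increasing function of $U_\sigma$ and $\mathcal E$ is a decreasing event of positive probability, then $\mathbb E[f\mid\mathcal E]\le\mathbb Ef$.

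The hypothesis of (F1) holds for every restriction of our class $W$, by Lemma A.1 of Anonymous (2026). We recall the argument. A witness cannot use two positions with the same input. In an $\ell$-list witness, changing one coordinate at a time reaches a trace that avoids any prescribed $\ell-1$ labels at each coordinate. Repeating this produces $\ell-1$ references that are distinct everywhere. The traces avoiding all of them form a nonempty $1$-list witness, so there are at most $D$ coordinates.

### A.2 FROM BAYES LOSS TO SAMPLE COMPLEXITY

*Proof of Lemma 3.3.* Fix an input tuple of length $n>n_0$. A fractional rule assigns to each $(i,B_{-i})$ a vector in $[0,1]^Y$ of total mass at most $b$. Its loss at $i$ is one minus the weight of $w_i$.

For any finite set of states, minimax gives a fractional rule with total loss at most $\alpha n$ on each of them. Fractional rules form a compact set in the product topology, and the constraint for each state is closed. One rule therefore works for all states. Choose such a rule for every tuple, and average over permutations of the positions. The resulting predictor is symmetric in its training examples and has average leave-one-out loss at most $\alpha$ on every sample of size $n$.

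Draw $2n_0$ examples. For $n_0<j\le2n_0$, let $g_j\in[0,1]$ be the loss on example $j$ of the predictor trained on the earlier examples. Let $v_j$ be that predictor's fractional risk.

Condition on the multiset of the first $j$ examples and on all later examples. This fixes $g_{j+1},\dots,g_{2n_0}$, and $g_j$ has conditional mean at most $\alpha$. Using $e^z\le1+2z$ on $[0,1]$ successively gives $\mathbb Ee^{\sum g_j}\le e^{2\alpha n_0}$. Conditioning in the forward direction and using $e^{-z}\le1-z/2$ gives $\mathbb Ee^{\sum(v_j/2-g_j)}\le1$.

By Cauchy–Schwarz, $\mathbb Ee^{\sum v_j/4}\le e^{\alpha n_0}$. With probability at least $1-\delta$, the average of the $n_0$ predictors thus has fractional risk at most $4\alpha+4\log(1/\delta)/n_0\le8\alpha$.

Return its $L$ heaviest labels at each input. An omitted label has weight at most $b/(L+1)\le\ell/(\ell+1)$. The risk is therefore at most $8(\ell+1)\alpha=\epsilon$. □

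### A.3 A BOX OF SMALL ENTROPY

*Proof of Lemma 3.4.* We boost the predictor (F1), using multiplicative weights as in Freund & Schapire (1997). Fix the state. Initially every position is active and has weight $\omega_i=1$. Perform $R=\lceil8\log(e+n/D)\rceil$ rounds, doing nothing once no position is active.

In a round, let $\Omega$ be the total active weight. Inspect each active position independently with probability $\pi_i=\min\{1,8D\omega_i/\Omega\}$, and deactivate the inspected positions. Let $I$ consist of those inspected in this round that lie in $S$. At each remaining active position $i$, use (F1) for $W|_{I\cup\{i\}}$ to predict a list from $w_I$. Halve $\omega_i$ if this list contains $w_i$, and double it otherwise.

Given the earlier rounds, the seed memberships of active positions are still independent fair bits. Thus $I$ contains each active $i$ independently with probability $\pi_i/2$. Let $\phi_i$ be the probability that the list predicted at $i$ from $w_{I\setminus\{i\}}$ misses $w_i$. By independence and (F1), $\sum_i\pi_i\phi_i/2\le D$. The expected weight of uninspected positions that are missed is therefore

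$$\sum_i\omega_i(1-\pi_i)\phi_i\le\frac\Omega{8D}\sum_i\pi_i\phi_i\le\frac\Omega4.$$

The new active weight has expectation at most $\Omega/2+\frac32\cdot\frac\Omega4=\frac78\Omega$. After $R$ rounds, its expectation is at most $D$.

Let $F$ contain all inspected positions and all active positions of final weight at least one. Then $\mathbb E|F|\le8DR+D$. At $i\notin S\cup F$, let $\mathbf V$ contain the labels that occur in more than half of the $R$ lists. There are fewer than $2\ell$ of them, and they include $w_i$. At all other positions, $\mathbf V$ has no pair.

Given $(S,B_S)$, the box is determined by $F$ and the $R$ training sets $\{(i,w_i):i\in I\}$. Each training set lies among the at most $\ell n$ pairs displayed in the seed, and it has expected size at most $8D$. Comparison with a product measure shows that a random subset of at most $\ell n$ known elements, with expected size at most $u$, has entropy at most $u+u\log(1+\ell n/u)$. Summing these bounds gives $\mathsf H(\mathbf V\mid S,B_S)\lesssim DR\log(e+n/D)$. □

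## B NARROW PREDICTION LISTS

**Proposition B.1.** *For every $L\ge\ell$, we have $m^*\lesssim D\epsilon^{-\ell}\log(1/\epsilon)+\epsilon^{-1}\log(1/\delta)$.*

*Proof.* Fix a prior and an integer $d\ge1$. Following Anonymous (2026), remove disjoint $d$-sets of positions carrying cubes until none remains.

At a removed position $i$, predict the pair $\Pi_i$ and the $\ell-2$ most probable other values of $w_i$. Let $r_i$ be the probability of a miss. Draw $\ell-1$ independent vectors from the prior. At each draw, the chance of avoiding $\Pi_i$ and all earlier values at $i$ is at least $r_i$. By (3), the sum of $r_i^{\ell-1}$ over a removed $d$-set is at most $D$. The power-mean inequality bounds the Bayes loss on all removed positions by $n(D/d)^{1/(\ell-1)}$.

At each remaining position, predict the labels with $\Pr\{y\in B_i\mid S,B_S,B_{<i}\}>\ell/(\ell+1)$. There are at most $\ell$ of them.

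Fix a box $V$, and let $G$ be the restriction of a member of $\mathcal G_V$ to these positions. Give $G$ weight $(1+1/\ell)^{N_G}$ if all its labels lie in their bags, where $N_G$ counts its unpredicted pairs, and weight zero otherwise. Exposing the bags in order shows that this weight has conditional expectation at most one. By (F3), the logarithm of the number of such restrictions is $\lesssim d\log(e+n/d)$. The proof of Lemma 3.5, applied to these positions, now gives

$$E_b(n)\le E_\ell(n)\lesssim n(D/d)^{1/(\ell-1)}+d\log(e+n/d)+D\log^2(e+n/D).$$

Take $d=\lceil CD\epsilon^{-(\ell-1)}\rceil$, with $C$ sufficiently large in terms of $\ell$. Then $E_b(n)\le\alpha n$ once $n$ exceeds a constant times $D\epsilon^{-\ell}\log(1/\epsilon)$, and Lemma 3.3 applies. □

## C PROOF OF THE PACKING ESTIMATES

*Proof of Lemma 6.1.* For (a), we use the double count of Kővári et al. (1954). Suppose a packing with $P$ blocks has average point degree $d=kP/K>2D$. Any $D+1$ blocks share fewer than $\ell$ points. By convexity,

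$$\ell-1\ge K\binom d{D+1}\Big/\binom P{D+1}\ge K\Big(\frac d{2P}\Big)^{D+1}=K\Big(\frac k{2K}\Big)^{D+1}\ge\ell^{D+1},$$

which is impossible.

For (b) and (c), choose a prime $Q$ with $K/(2k)\le Q\le K/k$.

In (b), we have $Q\ge k$. Fix $k$ arguments in $\mathbb F_Q$, and take as blocks the graphs on these arguments of the $Q^\ell$ polynomials of degree less than $\ell$. This is the design used by Anonymous (2026). It has $kQ\le K$ points, and any $\ell$ points lie in at most one block. Repeat each block $D$ times.

In (c), we have $Q^D\ge k$. Choose $k$ formal polynomials of degree at most $D$ with zero constant term, and take their $kQ$ translates by constants as the points. For each $(a,y)\in\mathbb F_Q^2$, the polynomials with $f(a)=y$ form a block of size $k$. Two distinct polynomials agree at no more than $D$ arguments, so these $Q^2$ blocks form a packing.

For (d), put $x=\frac D{2e}(K/k)^\ell k^{-\ell/D}$. If $x<1$, one block suffices. Otherwise draw $N=\lfloor x\rfloor$ independent uniform $k$-subsets. Call one of them bad if some $\ell$-subset of it lies in at least $D$ of the others. This has probability at most

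$$k^\ell\binom ND(k/K)^{\ell D}\le k^\ell\left(\frac{eN}D(k/K)^\ell\right)^D\le\frac12.$$

In some outcome, at least $N/2\ge x/4$ subsets are not bad. They form the required packing. □
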